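\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Reparametrized Meshes and Geometric Control on Flat Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{table}[h]
\caption{Main notation}
\begin{tabularx}{\textwidth}{lX}
\toprule
$\chi$, $\omega$ & the observation weight and the region $\{\chi>0\}$\\
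$p$, $k$ & degree and smoothness: $k=p-1$ (regular $B$-splines) or $k=0$ (Lagrange elements)\\
$\Sp_n$ & the tensor-product space on the uniform mesh with steps $\ell_1/n,\dots,\ell_d/n$\\
$\phi$, $G$, $\rho$ & the reparametrization, and the inverse matrix and density of the pulled-back metric\\
$L_n$ & the discrete operator; see \eqref{eq:discrete}\\
$\Lambda_b$, $H_b$ & the branches of the symbol and their square roots; see \eqref{eq:cell}\\
$V_b$, $Z_b$ & the group velocity on the uniform mesh and its zeros; see Lemma \ref{lem:velocity}\\
\bottomrule
\end{tabularx}
\end{table}

\begin{abstract}
We ask for which observation regions the standard Galerkin semi-discretization of the wave equation can be made uniformly observable by changing only the mesh. On a rectangular flat torus of any dimension, we prove that this is possible if and only if the region satisfies the geometric control condition. The result holds for tensor-product $B$-splines of every degree and maximal smoothness. It also holds for tensor-product Lagrange elements of every degree, provided that, from degree two on, the cells have sufficiently large fixed aspect ratios. The reparametrization is explicit and can be taken arbitrarily close to the identity. A distortion of size $\delta$ gives an observation time of order $\delta^{-1/2}$, and this order is optimal unless the region is dense. The construction extends to flat channels with Dirichlet walls and at least one periodic direction, with outlier-free splines from degree three on. The proof rests on a characterization of uniform observability by the rays of the spectral symbol. This characterization holds for any smooth metric and reparametrization on the torus, as long as the branches of the symbol are simple.
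\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Wave equation, Isogeometric Galerkin discretization, Reparametrization, Uniform observability, Geometric control condition, Spectral symbol.}

\section{Introduction}

Let $\T^d=\prod_{i=1}^d\R/\mathsf L_i\Z$, let $\chi\geq0$ be a continuous function on $\T^d$, and put $\omega=\{\chi>0\}$. We study the internal control problem for the wave equation. Given $T>0$ and $(y^0,y^1)\in H^1\times L^2$, one looks for $v\in L^2((0,T)\times\T^d)$ such that the solution of
\begin{equation}\label{eq:control}
\partial_t^2y-\Delta y=\chi v,\qquad y(0)=y^0,\quad\partial_ty(0)=y^1,
\end{equation}
has zero energy at time $T$. The energy is $E(y)=\|\partial_ty\|^2+\|\nabla y\|^2$.

By the Hilbert Uniqueness Method (HUM) \cite{Lions}, this is possible for all data exactly when the solutions of the free equation satisfy
\begin{equation}\label{eq:obs}
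E(u)\leq C\int_0^T\|\chi\,\partial_tu\|^2\,dt .
\end{equation}
For any smooth metric on $\T^d$, inequality \eqref{eq:obs} holds if and only if every unit-speed geodesic meets $\omega$ during $[0,T]$; see \cite{RT,BLR,BG}. We say that $\omega$ satisfies the geometric control condition (GCC) if this is the case for some $T$.

To approximate the control by discrete HUM controls, one needs \eqref{eq:obs} for the semi-discrete equation, with $T$ and $C$ independent of the mesh size. On uniform meshes the usual schemes fail this test, because they carry high-frequency waves with vanishing group velocity \cite{GL,IZ}. The classical remedies filter these waves, damp them, or change the scheme \cite{CM,Zuazua}. Recent results on high-order methods also use a modified scheme \cite{Aydin} or a filter \cite{LW}.

Ervedoza, Marica and Zuazua \cite{EMZ} discovered that, for finite differences and linear elements in one dimension, it is enough to move the nodes by a concave diffeomorphism. Bianchi and Serra-Capizzano \cite{BS} examined such reparametrizations with the theory of Generalized Locally Toeplitz (GLT) sequences. Lamsahel, El Akri and Ratnani \cite{LER} then studied how far the spectrum of an isogeometric (IgA) discretization of arbitrary degree can be steered through the reparametrization. They conclude by pointing to Lagrange elements and to higher dimensions. This leads to the question treated here: \emph{for which regions $\omega$ is there a reparametrization that makes the standard Galerkin method uniformly observable?}

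The one-dimensional approach through spectral gaps cannot answer it. For $d\geq2$ there are of order $n^d$ discrete frequencies in an interval of length $O(n)$, so there is no uniform gap. Deforming the mesh also bends the numerical rays, and the simulations of Biccari, Marica and Zuazua \cite{BMZ} show waves trapped in closed loops by the mesh itself. For Lagrange elements the optical branches \cite{MZquad} must be observed too. Moreover, reparametrizing each variable separately fails for general regions (Proposition \ref{prop:separable}). To our knowledge, the literature contains no construction of uniformly observable meshes in dimension $d\geq2$ under GCC alone.

Our results are the following.
\begin{enumerate}
\item[(1)] For the Euclidean metric on $\T^d$, a suitable reparametrization exists if and only if $\omega$ satisfies GCC (Theorem \ref{th:main}). This covers regular $B$-splines of every degree. It covers Lagrange elements of every degree under the condition \eqref{eq:aspect} on the aspect ratios of the cells.
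\item[(2)] In the same setting one can take $\phi=\mathrm{id}+\delta\psi$ for any small $\delta>0$, with an explicit field $\psi$ that does not depend on the degree. The observation time is $O(\delta^{-1/2})$. If $\omega$ is not dense, no reparametrization within $C^2$-distance $\delta$ of the identity gives a better order.
\item[(3)] On these meshes the discrete HUM controls converge strongly, and the damped scheme decays at a uniform exponential rate (Corollary \ref{cor:control}). The construction extends to flat channels with Dirichlet walls and a periodic direction (Corollary \ref{cor:walls}).
\item[(4)] For any smooth metric on $\T^d$ and any reparametrization whose symbol has simple branches, uniform observability in time $T$ is equivalent to a geometric condition on the rays of the symbol, in the same time $T$ (Theorem \ref{th:rays}).
\end{enumerate}

The idea behind (1) is simple. On a nearly uniform mesh, a numerical wave that is not almost at rest moves along a nearly straight line, and GCC takes care of it. The waves that are almost at rest have wave vectors near finitely many points. We build $\psi$ so that, everywhere outside $\omega$, the mesh pushes all their wave vectors in the same direction. Periodicity requires a compensating force, and we place it inside $\omega$. The description of discrete waves by rays and Wigner measures in (4) builds on the work of Maci\`a \cite{Macia} and of Marica and Zuazua \cite{MZ}.

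Section \ref{sec:prelim} introduces the discretization and its symbol. Section \ref{sec:rays} proves the characterization by rays. Section \ref{sec:gcc} constructs the reparametrization and proves the main theorem. Section \ref{sec:example} gives a region that neither separable meshes nor multipliers can handle, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

In this section and the next, $\T^d$ carries an arbitrary smooth metric $g$, and the norms and the Laplacian in \eqref{eq:control}--\eqref{eq:obs} are those of $g$. Functions are complex-valued.

\subsection{Galerkin IgA Discretization}

Let $p\geq1$ and $k\in\{p-1,0\}$. Fix positive integers $r_1,\dots,r_d$ and put
$$\ell_i=\mathsf L_i/r_i,\qquad \Gamma=\prod_i\ell_i\Z,\qquad \Gamma^*=\prod_i\frac{2\pi}{\ell_i}\Z,\qquad Y=\prod_i[0,\ell_i].$$
Let $\Sp$ be the space of tensor-product splines on $\R^d$ of degree $p$ and class $C^k$ in each variable, with knots given by $\Gamma$. Its $B$-spline basis consists of the $\Gamma$-translates of $Q=(p-k)^d$ compactly supported functions $N=(N_1,\dots,N_Q)$. Let $\Sp_n$ be the space of functions on $\T^d$ of the form $s(nx)$ with $s\in\Sp$.

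A \emph{reparametrization} is a smooth diffeomorphism $\phi$ of $\T^d$, independent of $n$. The corresponding Galerkin space is $\{w\circ\phi^{-1}:w\in\Sp_n\}$. We work in parametric coordinates. Let $G(x)$ be the inverse matrix of $\phi^*g$ and $\rho(x)$ its volume density, and set
$$m(u,w)=\int_{\T^d}\rho\,u\bar w,\qquad a(u,w)=\int_{\T^d}\rho\,G\nabla u\cdot\nabla\bar w,\qquad\|u\|^2=m(u,u),\qquad\chi_\phi=\chi\circ\phi .$$
The semi-discrete wave equation is
\begin{equation}\label{eq:discrete}
\ddot u+L_nu=0,\quad u(t)\in\Sp_n,\qquad\text{where}\quad m(L_nu,w)=a(u,w)\quad\forall w\in\Sp_n .
\end{equation}
It conserves $E(u)=\|\dot u\|^2+a(u,u)$.

\begin{definition}[Uniform observability]
The discretization is uniformly observable in time $T$ if there are $C$ and $n_0$ such that
\begin{equation}\label{eq:uobs}
E(u)\leq C\int_0^T\|\chi_\phi\dot u\|^2dt
\end{equation}
for all $n\geq n_0$ and all solutions of \eqref{eq:discrete}.
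\end{definition}

We use the inverse inequality $\|L_n\|\leq Cn^2$ and the usual error estimates for the Ritz projection. We also use a local, $L^2$-stable projector $\Pi$ onto $\Sp$ that commutes with the translations of $\Gamma$ \cite{Schumaker}, and its rescaling $\Pi_n$ onto $\Sp_n$. It has the superapproximation property of Nitsche and Schatz \cite{NS}: for smooth $f$ and $w\in\Sp_n$,
\begin{equation}\label{eq:super}
\|fw-\Pi_n(fw)\|+n^{-1}\|fw-\Pi_n(fw)\|_{H^1}\leq C_f\,n^{-2}\|w\|_{H^1}.
\end{equation}
To see this, consider the patch that determines $\Pi_n$ on a given cell. Let $f_0$ be a value of $f$ and $w_0$ the mean of $w$ on this patch, and write
$$fw=f_0w+w_0(f-f_0)+(f-f_0)(w-w_0).$$
The first term is reproduced by $\Pi_n$. The second is smooth, and $\Pi_n$ reproduces affine functions. The third is itself of the required size, by Poincar\'e's inequality.

\subsection{Preliminaries on Locally Toeplitz Matrices}

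Let $\mathcal P=\T^d\times(\R^d/\Gamma^*)$. To a smooth $Q\times Q$ matrix function $B(x,\xi)=\sum_{\gamma\in\Gamma}B_\gamma(x)e^{i\xi\cdot\gamma}$ on $\mathcal P$ we associate the matrix
$$(\Op(B)c)_\gamma=\sum_{\gamma'\in\Gamma}B_{\gamma'}(\gamma/n)\,c_{\gamma+\gamma'},\qquad c\in\ell^2\Big(\Gamma\big/\prod_in\mathsf L_i\Z;\ \mathbb C^Q\Big).$$
Its norm is at most $\sum_\gamma\|B_\gamma\|_\infty$. For a scalar function $\alpha$, write $\{B,\alpha\}=\nabla_\xi B\cdot\nabla_x\alpha-\nabla_xB\cdot\nabla_\xi\alpha$. Taylor's formula gives, in operator norm,
\begin{equation}\label{eq:calculus}
\begin{gathered}
\Op(B)\Op(B')=\Op(BB')+O(n^{-1}),\qquad\Op(B)^*=\Op(B^*)+O(n^{-1}),\\
n\,[\Op(B),\Op(\alpha)]=-i\Op(\{B,\alpha\})+O(n^{-1}).
\end{gathered}
\end{equation}
Consequently, every bounded sequence of vectors $c$ has a subsequence along which
\begin{equation}\label{eq:wigner}
\langle\Op(B)c,c\rangle\longrightarrow\int_{\mathcal P}\tr(B\,d\mu)\qquad\text{for all }B,
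\end{equation}
where $\mu$ is a nonnegative Hermitian matrix measure, called a Wigner measure \cite{GMMP,Macia}. Indeed, a limit functional exists by diagonal extraction. By \eqref{eq:calculus} it is nonnegative on all symbols $B^*B$, and hence on all positive definite symbols.

\subsection{The IgA Symbol and its Rays}

Write $u\in\Sp_n$ as $u(x)=n^{d/2}\sum_\gamma c_\gamma\cdot N(nx-\gamma)$. The mass and stiffness matrices are defined by $m(u,u)=\langle M_nc,c\rangle$ and $a(u,u)=n^2\langle K_nc,c\rangle$. Expanding $\rho$ and $G$ about the points $\gamma/n$ shows that
$$M_n=\Op(M+O(n^{-1})),\qquad K_n=\Op(K+O(n^{-1})),$$
with remainders of this size in $C^\infty(\mathcal P)$. Here $M/\rho$ and $K/\rho$ are the matrices of the forms
\begin{equation}\label{eq:cell}
\int_Y|U|^2dy\qquad\text{and}\qquad\int_YG(x)\nabla U\cdot\nabla\bar U\,dy
\end{equation}
on the space $\{U\in\Sp:U(\cdot+\gamma)=e^{i\xi\cdot\gamma}U\ \forall\gamma\in\Gamma\}$, in the basis $\sum_\gamma e^{i\xi\cdot\gamma}N_j(\cdot-\gamma)$. Thus $M^{-1}K$ is the GLT symbol of $n^{-2}L_n$ \cite{GS}. We denote its eigenvalues by $\Lambda_1(G,\xi)\leq\dots\leq\Lambda_Q(G,\xi)$, and we assume that
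\begin{equation}\label{eq:simple}\tag{S}
\text{the eigenvalues }\Lambda_b(G(x),\xi)\text{ are simple for all }(x,\xi)\in\mathcal P .
\end{equation}
For regular $B$-splines $Q=1$, so \eqref{eq:simple} is automatic.

\begin{lemma}\label{lem:symbol}
Where they are simple, the $\Lambda_b$ are analytic in $(G,\xi)$ and even in $\xi$. They are positive except for $\Lambda_1(G,0)=0$, and $\Lambda_1(G,\xi)=G\xi\cdot\xi+O(|\xi|^4)$.
\end{lemma}

\begin{proof}
Simple eigenvalues are analytic, and complex conjugation exchanges $\xi$ and $-\xi$. Only constant functions have zero energy. Expanding $e^{-i\xi\cdot y}U$ in a Fourier series gives $\Lambda_1\geq G\xi\cdot\xi$ for small $\xi$. The trial function $\Pi e^{i\xi\cdot y}=1+i\xi\cdot y+O(|\xi|^2)$ gives $\Lambda_1\leq G\xi\cdot\xi+O(|\xi|^3)$. The cubic term vanishes by evenness.
\end{proof}

\begin{definition}[Numerical rays]
Let $H_b(x,\xi)=\Lambda_b(G(x),\xi)^{1/2}$. A numerical ray is the curve $x(t)$ given by a solution of
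$$\dot x=\nabla_\xi H_b,\qquad\dot\xi=-\nabla_xH_b,\qquad H_b>0,$$
for some $b\in\{1,\dots,Q\}$.
\end{definition}

By Lemma \ref{lem:symbol}, $s^{-1}H_1(x,s\xi)\to(G(x)\xi\cdot\xi)^{1/2}$ as $s\to0^+$, smoothly on compact subsets of $\{\xi\neq0\}$. Therefore \emph{every unit-speed geodesic of $\phi^*g$ is a limit of numerical rays}, uniformly on bounded time intervals.

\section{IgA Wave Propagation Analysis}\label{sec:rays}

The next theorem reduces uniform observability to a property of the symbol.

\begin{theorem}[Observability and rays]\label{th:rays}
Assume \eqref{eq:simple}. The discretization is uniformly observable in time $T$ if and only if every numerical ray and every unit-speed geodesic of $\phi^*g$ meets $\phi^{-1}(\omega)$ during $[0,T]$.
\end{theorem}

We first follow waves of a single frequency $\tau$, anywhere in the range $1\ll\tau\lesssim n$. For $\kappa>0$, let $\Sigma_\kappa\subset\mathcal P$ be the union of the sets $\{H_b=\kappa\}$. These compact sets are disjoint by \eqref{eq:simple}, and we put $H=H_b$ near the $b$-th one. For $\kappa=0$, let $H=(G\xi\cdot\xi)^{1/2}$ and $\Sigma_0=\{H=1\}\subset\T^d\times\R^d$. In both cases, $x(t;\zeta)$ denotes the position at time $t$ of the Hamiltonian trajectory of $H$ starting from $\zeta\in\Sigma_\kappa$.

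\begin{lemma}[Transport of energy]\label{lem:transport}
Consider sequences $n\to\infty$, $\tau\to\infty$ and $u^0\in\Sp_n$ such that
$$\tau/n\to\kappa\in[0,\infty),\qquad\|u^0\|=1,\qquad\|(L_n-\tau^2)u^0\|=o(\tau^2),$$
and put $u(t)=\exp(-itL_n^{1/2})u^0$. After extraction of a subsequence, there is a probability measure $\nu$ on $\Sigma_\kappa$ such that
\begin{equation}\label{eq:transport}
m(fu(t),u(t))\longrightarrow\int f(x(t;\zeta))\,d\nu(\zeta)\qquad\forall t\in\R,\quad\forall f\in C(\T^d).
\end{equation}
If $\kappa>0$, every Dirac mass on $\Sigma_\kappa$ arises in this way.
\end{lemma}

\begin{proof}
The hypotheses on $u^0$ are preserved by the evolution, and they imply $\|\dot u+i\tau u\|=o(\tau)$. To each test symbol $\alpha(x,\xi)$ we shall associate uniformly bounded operators $A$. Set $I(t)=m(A\dot u,u)-m(Au,\dot u)$. Then, uniformly in $t$,
\begin{equation}\label{eq:I}
I=-2i\tau\,m(Au,u)+o(\tau),\qquad\dot I=m(Au,L_nu)-m(AL_nu,u).
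\end{equation}
We claim that $|\dot I|\leq C_\alpha\tau$. We also claim that, for each fixed $t$, every subsequence has a further subsequence along which
\begin{equation}\label{eq:claim}
m(fu,u)\to\int f\,d\nu_t,\qquad m(Au,u)\to\int\alpha\,d\nu_t,\qquad\tau^{-1}\dot I\to-2i\int\{H,\alpha\}\,d\nu_t
\end{equation}
for all $f$ and $\alpha$, where $\nu_t$ is a probability measure on $\Sigma_\kappa$.

\smallskip
\emph{The case $\kappa>0$.} Let $\alpha$ be smooth on $\mathcal P$, and let $A$ act on coefficient vectors as $\Op(\alpha)$. The coefficient vector $c$ of $u(t)$ is bounded and satisfies $M_n^{-1}K_nc=\kappa^2c+o(1)$. By \eqref{eq:calculus},
\begin{align*}
\dot I&=n^2\langle[K_n,\Op(\alpha)]c,c\rangle-n^2\langle[M_n,\Op(\alpha)]M_n^{-1}K_nc,c\rangle\\
&=-in\,\langle\Op(\{K-\kappa^2M,\alpha\})c,c\rangle+o(n).
\end{align*}
Any Wigner measure $\mu$ of $c$ satisfies $(K-\kappa^2M)\mu=0$. By \eqref{eq:simple}, $\mu=ee^*\nu_t$, where $\nu_t$ is a scalar measure on $\Sigma_\kappa$ and $e$ is the eigenvector normalized by $e^*Me=1$. Since $m(fu,u)=\langle\Op(fM)c,c\rangle+o(1)$ for smooth $f$, the measure $\nu_t$ has mass one. The formula for the derivative of a simple eigenvalue gives
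$$e^*\{K-\kappa^2M,\alpha\}e=\{H^2,\alpha\}=2\kappa\{H,\alpha\}\qquad\text{on }\Sigma_\kappa .$$
Both claims follow.

\smallskip
\emph{The case $\kappa=0$.} Let $\Delta$ be the Laplacian of $\phi^*g$, and let $z$ solve $(1-\Delta)z=(1+L_n)u$. Then $\|z\|_{H^2}\leq C\tau^2$, and $u$ is the Ritz projection of $z$. Hence
\begin{equation}\label{eq:ritz}
\|u-z\|\leq C\tau^2/n^2=o(1),\qquad\|u-z\|_{H^1}\leq C\tau^2/n=o(\tau).
\end{equation}
It follows that $(-\Delta-\tau^2)z=(L_n-\tau^2)u+(1+\tau^2)(u-z)=o(\tau^2)$ in $L^2$. Thus any semiclassical measure $\nu_t$ of $z$ at the scale $\hbar=1/\tau$ is a probability measure on $\Sigma_0$ \cite[Chapter 5]{Zworski}.

Take $\alpha=f(x)\beta(\xi)$ with $f$ smooth and $\beta\in C_c^\infty(\R^d)$. Define
$$\beta_n(\xi)=\sum_{\gamma^*\in\Gamma^*}\beta(\xi-n\gamma^*/\tau),\qquad B=\beta_n(-i\hbar\nabla),\qquad A=fB .$$
The functions $\beta_n$ are uniformly bounded, together with each of their derivatives. Because $\beta_n$ is periodic, $B$ is a linear combination of translations by elements of $\Gamma/n$. So $B$ and $B^*$ preserve $\Sp_n$. The adjoint of $A$ with respect to $m$ is $A^\dagger=\rho^{-1}B^*\rho\bar f$.

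Call a sequence $w$ \emph{almost discrete} if $w=w'+w''$, with
$$w'\in\Sp_n,\qquad\|w'\|_{H^1}=O(\tau),\qquad\|w''\|_{H^1}+\tau\|w''\|=o(1).$$
This property is preserved by $B$ and $B^*$. By \eqref{eq:super} and $\tau/n\to0$, it is also preserved by multiplication by a smooth function. Hence $Au$ and $A^\dagger u$ are almost discrete. For any almost discrete $w$,
$$m(w,L_nu)-a(w,u)=m(w'',L_nu)-a(w'',u)=o(\tau).$$
We deduce from \eqref{eq:I} that
$$\dot I=a(Au,u)-a(u,A^\dagger u)+o(\tau)=\langle[-\Delta,A]u,u\rangle+o(\tau),$$
where the bracket is the duality that extends $m$.

By the semiclassical calculus \cite[Chapter 4]{Zworski}, $\tau^{-1}[-\Delta,A]$ is uniformly bounded between the semiclassical Sobolev spaces $H^1_\hbar$ and $H^{-1}_\hbar$. Up to $O(\hbar)$ in this norm, it is the quantization of $-i\{H^2,f\beta_n\}$. By \eqref{eq:ritz} we may replace $u$ by $z$. We may then replace $\beta_n$ by $\beta$: their difference is supported in $|\xi|\geq cn/\tau\to\infty$, while $z$ is bounded in $H^2_\hbar$. The same replacements apply to $m(Au,u)$. Since $\{H^2,\alpha\}=2\{H,\alpha\}$ on $\Sigma_0$, both claims follow.

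\smallskip
\emph{Conclusion.} The functions $I/\tau$ are uniformly bounded and uniformly Lipschitz. Extract a subsequence along which they converge for every $t$ and for a countable family of symbols whose span is dense in $C(\Sigma_\kappa)$. These limits determine $\nu_t$, so \eqref{eq:claim} holds along this one subsequence for all $t$ and $\alpha$. Integration in time gives
$$\int\alpha\,d\nu_t-\int\alpha\,d\nu_0=\int_0^t\!\!\int\{H,\alpha\}\,d\nu_s\,ds .$$
The test symbols span a $C^1$-dense space near $\Sigma_\kappa$. By uniqueness for the Liouville equation, $\nu_t$ is the image of $\nu=\nu_0$ under the flow. This proves \eqref{eq:transport}.

Finally, let $\kappa>0$ and $(x_0,\xi_0)\in\Sigma_\kappa$. Take $\tau=\kappa n$, a nonzero $\vartheta\in C_c^\infty(\R^d)$, and, in a chart around $x_0$,
$$c_\gamma=C_n\,\vartheta\big(\sqrt n(\gamma/n-x_0)\big)\,e^{i\xi_0\cdot\gamma}\,e(x_0,\xi_0),$$
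with $C_n$ chosen so that $\|u^0\|=1$. Then $\Op(B)c=B(x_0,\xi_0)c+o(1)$ for every smooth matrix symbol $B$. So the hypotheses hold, and $\nu$ is the Dirac mass at $(x_0,\xi_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rays}]
Suppose that \eqref{eq:uobs} holds. Apply it to the sequences of Lemma \ref{lem:transport} that give Dirac masses, and divide by $\tau^2$. We obtain $\int_0^T\chi_\phi(x(t))^2dt\geq2/C$ for every numerical ray. The same bound holds for geodesics, since they are limits of numerical rays.

For the converse we localize in time frequency, as is done for the continuous equation in \cite{BDLR}.

\smallskip
\emph{Step 1: one frequency window.} There is $\varepsilon>0$ with the following property. If $\tau\geq1/\varepsilon$ and $u^0$ lies in the spectral subspace of $L_n^{1/2}$ for $[(1-\varepsilon)\tau,(1+\varepsilon)\tau]$, then
\begin{equation}\label{eq:window}
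\varepsilon\|u^0\|^2\leq\int_\varepsilon^{T-\varepsilon}\|\chi_\phi\exp(\pm itL_n^{1/2})u^0\|^2dt .
\end{equation}
By conjugation it suffices to treat the minus sign. If the assertion failed, we could take normalized counterexamples with $\varepsilon\to0$. Since $\tau\leq Cn$, a subsequence would satisfy the hypotheses of Lemma \ref{lem:transport}. We would get $\int\!\int_0^T\chi_\phi(x(t;\zeta))^2\,dt\,d\nu=0$. But the inner integral is positive for every $\zeta$.

\smallskip
\emph{Step 2: summation.} Let $u$ solve \eqref{eq:discrete} and write $z=\dot u=\sum_{\tau\in\R}e^{i\tau t}z_\tau$, with $L_nz_\tau=\tau^2z_\tau$. Put $[z]^2=\sum_\tau\|z_\tau\|^2$, so that $[z]^2\leq E(u)\leq2[z]^2$.

Choose a real $\eta\in C_c^\infty(-1,1)$ with $\sum_{j\in\Z}\eta(s-j)^2=1$. For $W\geq1$ let $\eta_j(s)=\eta(s/W-j)$ and $z^j=\eta_j(D_t)z$, where $D_t=-i\partial_t$. Then $\sum_j[z^j]^2=[z]^2$, and \eqref{eq:window} applies to $z^j$ when $|j|\geq1/\varepsilon$.

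Let $\vartheta\in C_c^\infty((0,T);[0,1])$ be equal to one on $[\varepsilon,T-\varepsilon]$. The Fourier transform in time of $[\vartheta,\eta_j(D_t)]\chi_\phi z$ is
$$\chi_\phi\sum_\tau\hat\vartheta(s-\tau)\big(\eta_j(\tau)-\eta_j(s)\big)z_\tau .$$
The vectors $z_\tau$ and $z_{\tau'}$ are orthogonal unless $\tau'=\pm\tau$. Moreover $\sum_j|\eta_j(\tau)-\eta_j(s)|^2\leq C|s-\tau|^2/W^2$. Plancherel's theorem therefore gives
$$\varepsilon\sum_{|j|\geq1/\varepsilon}[z^j]^2\leq\sum_j\int_\R\|\vartheta\chi_\phi z^j\|^2dt\leq2\int_0^T\|\chi_\phi z\|^2dt+C_\varepsilon W^{-2}[z]^2 .$$
Fix $W$ so large that the last term can be absorbed. We obtain constants $C$ and $R$, independent of $n$, such that
\begin{equation}\label{eq:relaxed}
E(u)\leq C\int_0^T\|\chi_\phi\dot u\|^2dt+C\,E(P_nu),
\end{equation}
where $P_n$ is the spectral projector of $L_n$ for $[0,R^2]$.

\smallskip
\emph{Step 3: bounded frequencies.} If \eqref{eq:uobs} fails, there are solutions $u_n$, along a sequence $n\to\infty$, with $E(u_n)=1$ and with observation tending to zero. We may assume that $u_n(0)$ has mean zero. A subsequence converges weakly to a finite-energy solution $u$ of the continuous equation, with $\chi_\phi\dot u=0$ on $(0,T)$. The hypothesis on geodesics gives \eqref{eq:obs}, so $u=0$.

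Hence $u_n(0)\to0$ strongly and $\dot u_n(0)\to0$ weakly in $L^2$. The sequence $P_n\dot u_n(0)$ is bounded in $H^1$, and so precompact in $L^2$. Therefore
$$E(P_nu_n)\leq m\big(\dot u_n(0),P_n\dot u_n(0)\big)+R^2\|u_n(0)\|^2\longrightarrow0,$$
which contradicts \eqref{eq:relaxed}.
\end{proof}

\section{Uniform Observability under Geometric Control}\label{sec:gcc}

From now on $g$ is the Euclidean metric. We start with the symbol of the uniform mesh, which is a sum of one-dimensional symbols.

\subsection{The One-Dimensional Symbols}

Let $\lambda_1(\theta)\leq\dots\leq\lambda_{p-k}(\theta)$ be the eigenvalues of \eqref{eq:cell} for $d=1$, $\ell_1=1$ and $G=1$. For regular $B$-splines, $\lambda_1$ is the function $e_p$ of \cite{LER}, whose monotonicity is proved in \cite{Ekstrom}. For Lagrange elements, the dispersion relation is computed in \cite{Ainsworth}, and transfer matrices are used in \cite{Aydin}. We give a direct proof of the precise facts that we need.

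\begin{lemma}\label{lem:1d}
For $k\in\{p-1,0\}$ the eigenvalues $\lambda_j(\theta)$ are simple. Moreover, $\lambda_j'\neq0$ on $(0,\pi)$, and $\lambda_j''\neq0$ at $0$ and at $\pi$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:symbol} gives $\lambda_1''(0)=2$, so only positive eigenvalues need attention.

\smallskip
\emph{Regular $B$-splines.} For $0<\theta<2\pi$, the space in \eqref{eq:cell} is spanned by $\sum_{s\in\theta+2\pi\Z}s^{-p-1}e^{isy}$. Put $S_j=\sum_{s\in\theta+2\pi\Z}s^{-j}$ and $q=2p$. Then $\lambda_1=S_q/S_{q+2}$ and $S_j'=-jS_{j+1}$. Hence
$$(\log\lambda_1)'=\frac{qD}{S_qS_{q+2}}+\frac{2S_{q+3}}{S_{q+2}},\qquad D=S_qS_{q+3}-S_{q+1}S_{q+2}=\sum_{\{s,s'\}}\frac{(s-s')^2(s+s')}{(ss')^{q+3}},$$
where the sum runs over unordered pairs in $\theta+2\pi\Z$.

Let $0<\theta<\pi$. The points of $\theta+2\pi\Z$ are $a_i=\theta+2\pi i$ and $-b_i=\theta-2\pi(i+1)$ for $i\geq0$, with $a_0<b_0<a_1<b_1<\cdots$. So $S_{q+3}>0$, as an alternating series with decreasing terms. In $D$, the negative term of $\{-b_i,-b_j\}$ is dominated by the term of $\{a_i,a_j\}$, because $b_i-b_j=a_i-a_j$ and $b_i>a_i$. The term of $\{a_i,-b_j\}$ is
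$$(a_i+b_j)^2(b_j-a_i)(a_ib_j)^{-q-3},$$
which is positive for $i\leq j$. For $i<j$ it dominates the negative term of $\{a_j,-b_i\}$. Indeed $a_j+b_i=a_i+b_j$ and $0<a_j-b_i<b_j-a_i$, so that $a_jb_i>a_ib_j$. Thus $D>0$ and $\lambda_1'>0$.

At $\theta=\pi$ the sums of odd index vanish, and the Cauchy--Schwarz inequality gives
$$(\log\lambda_1)''=q(q+1)\frac{S_{q+2}}{S_q}-(q+2)(q+3)\frac{S_{q+4}}{S_{q+2}}<0 .$$

\emph{Lagrange elements.} Rescale the cell to $[-1,1]$, let $P_j$ be the Legendre polynomials, and fix $\lambda>0$. Let $X_\lambda$ be the space of $u\in\mathbb P_p$ such that $\int(u'w'-\lambda uw)=0$ for all $w\in\mathbb P_p$ vanishing at $\pm1$. Equivalently,
$$u''+\lambda u=R'\qquad\text{with }R\in\operatorname{span}\{P_p,P_{p+1}\}.$$
The map $R\mapsto u$ is a bijection onto $X_\lambda$, since $\partial^2+\lambda$ is invertible on $\mathbb P_p$. Put $\sigma=u'-R$. Then $\sigma'=-\lambda u$, and since $R\perp\mathbb P_{p-1}$,
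\begin{equation}\label{eq:flux}
\int_{-1}^1(u'w'-\lambda uw)=[\sigma w]_{-1}^1\qquad\forall w\in\mathbb P_p .
\end{equation}
So the eigenfunctions with parameter $\theta$ and eigenvalue $\lambda$ are the $u\in X_\lambda$ with $(u,\sigma)(1)=e^{i\theta}(u,\sigma)(-1)$.

For real $u\in X_\lambda$ let $\mathcal E=\sigma^2+\lambda u^2$. Then $\mathcal E'=2\lambda uR=(R^2)'-2u''R$, so $\int w\mathcal E'=\int w(R^2)'$ for every affine $w$. Take $w=1$ and $w=y-1$, and use $\int\sigma^2=\int(u'^2+R^2)$. We find
$$\mathcal E(1)-\mathcal E(-1)=R(1)^2-R(-1)^2,\qquad\mathcal E(-1)=R(-1)^2+\frac12\int_{-1}^1(u'^2+\lambda u^2).$$
By the second identity, $(u,\sigma)(-1)$ determines $u$. So $(u,\sigma)(1)=\mathcal T(\lambda)(u,\sigma)(-1)$ for a real matrix $\mathcal T(\lambda)$, analytic in $\lambda>0$. Its determinant is one, by the symmetry of the left side of \eqref{eq:flux}. The first identity with $R=P_p+P_{p+1}$ shows that $\mathcal T(\lambda)\neq\pm I$. Hence the eigenvalues are simple.

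Finally, $\tr\mathcal T(\lambda_j(\theta))=2\cos\theta$. Differentiating once gives $\lambda_j'\neq0$ on $(0,\pi)$. At $0$ and $\pi$ we have $\lambda_j'=0$ by evenness, and differentiating twice gives $\lambda_j''\neq0$.
\end{proof}

By separation of variables, the branches of the uniform mesh in dimension $d$ are
\begin{equation}\label{eq:sum}
\Lambda_b(I,\xi)=\sum_{i=1}^d\ell_i^{-2}\lambda_{j_i}(\ell_i\xi_i),\qquad 1\leq j_i\leq p-k .
\end{equation}
For Lagrange elements of degree $p\geq2$, put $\lambda^*=\max_\theta\lambda_p(\theta)$ and $\lambda_*=\min_{j,\theta}(\lambda_{j+1}-\lambda_j)(\theta)>0$. Fix $R_p>(1+\lambda^*/\lambda_*)^{1/2}$ and assume that
\begin{equation}\label{eq:aspect}\tag{A}
\ell_{i+1}\geq R_p\,\ell_i\qquad(1\leq i<d).
\end{equation}
This can always be arranged by the choice of the integers $r_i$. If two multi-indices in \eqref{eq:sum} first differ at position $i$, the two sums differ by at least $\ell_i^{-2}(\lambda_*-\lambda^*/(R_p^2-1))>0$. So the branches \eqref{eq:sum} are simple, and \eqref{eq:simple} holds whenever $G$ is uniformly close to $I$. For regular $B$-splines no condition on the $\ell_i$ is needed.

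\subsection{Necessary and Sufficient Condition}

\begin{theorem}[Geometric control and reparametrization]\label{th:main}
Let $\T^d$ carry the Euclidean metric, let $d,p\geq1$, and let $k\in\{p-1,0\}$. If $k=0$ and $p\geq2$, assume \eqref{eq:aspect}.
\begin{enumerate}
\item[(a)] There is a reparametrization for which the discretization is uniformly observable in some time if and only if $\omega$ satisfies GCC.
\item[(b)] If $\omega$ satisfies GCC, there are a smooth vector field $\psi$, depending only on $\chi$, and constants $\delta_0,C>0$ with the following property. For $0<\delta\leq\delta_0$, the discretization with $\phi=\mathrm{id}+\delta\psi$ is uniformly observable in time $C\delta^{-1/2}$.
\item[(c)] If $\omega$ is not dense, there are $\delta_1,c>0$ such that, for $0<\delta\leq\delta_1$, no reparametrization with $\|\phi-\mathrm{id}\|_{C^2}\leq\delta$ gives uniform observability in a time $T\leq c\delta^{-1/2}$.
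\end{enumerate}
\end{theorem}

The proof needs two lemmas. The first constructs the field $\psi$. We write $\mathbf e_i$ for the coordinate vectors.

\begin{lemma}\label{lem:field}
Let $\omega'\subset\T^d$ be an open set that meets every line parallel to a coordinate axis. There is a smooth vector field $\psi$ on $\T^d$ such that
\begin{equation}\label{eq:field}
\partial_1\partial_i\psi_i\geq1\quad\text{on }\T^d\setminus\omega',\qquad\text{for each }i=1,\dots,d .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $x_0\notin\omega'$. The coordinate lines are closed, so there are $s,t>0$ with $x_0+s\mathbf e_1\in\omega'$ and $x_0+t\mathbf e_i\in\omega'$. Let $\vartheta\geq0$ be smooth and equal to one near $x_0$. Take its support so small that $\vartheta(\cdot-s\mathbf e_1)$ and $\vartheta(\cdot-t\mathbf e_i)$ are supported in $\omega'$. Define
$$w(x)=\int_0^s\!\!\int_0^t\vartheta(x-s'\mathbf e_1-t'\mathbf e_i)\,dt'\,ds'.$$
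Then, also when $i=1$,
$$\partial_1\partial_iw(x)=\vartheta(x)-\vartheta(x-s\mathbf e_1)-\vartheta(x-t\mathbf e_i)+\vartheta(x-s\mathbf e_1-t\mathbf e_i).$$
This is at least $\vartheta(x)$ outside $\omega'$. By compactness of $\T^d\setminus\omega'$, a finite sum of such functions can serve as $\psi_i$.
\end{proof}

The second lemma compares the rays with those of the uniform mesh. Let $V_b(\xi)=\nabla_\xi\big(\Lambda_b(I,\xi)^{1/2}\big)$. Let $Z_b$ be the finite set $\prod_i\{0,\pi/\ell_i\}$, with the origin removed when $b=1$.

\begin{lemma}\label{lem:velocity}
Under the hypotheses of Theorem \ref{th:main}, the following hold for every branch $b$.
\begin{enumerate}
\item[(i)] $V_b$ vanishes on $Z_b$, and $|V_b(\xi)|\geq c\dist(\xi,Z_b)$ for some $c>0$.
\item[(ii)] Given $C_0$, there is $C$ such that, if $\|G-I\|_{C^1}\leq C_0\delta$ and $\delta$ is small, then along every numerical ray
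$$|\dot x-V_b(\xi)|\leq C\delta\,|V_b(\xi)|,\qquad\Big|\frac{d}{dt}V_b(\xi)\Big|\leq C\delta .$$
\item[(iii)] For $\xi^*\in Z_b$, the differential of $G\mapsto\Lambda_b(G,\xi^*)$ at $G=I$ is $S\mapsto\sum_i\mu_iS_{ii}$, where $\mu_i\geq0$ and $\sum_i\mu_i=\Lambda_b(I,\xi^*)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:sum} and Lemma \ref{lem:1d}, the critical points of $\Lambda_b(I,\cdot)$ are the points of $\prod_i\{0,\pi/\ell_i\}$, and they are nondegenerate. For $b=1$, Lemma \ref{lem:symbol} gives $|V_1(\xi)|\to1$ as $\xi\to0$.

(ii) Put $h(G,\xi)=\Lambda_b(G,\xi)^{1/2}$. If $b=1$, first exclude a neighborhood of $\xi=0$, so that $h$ is smooth. By evenness and periodicity, $\nabla_\xi h(G,\xi)=0$ on $Z_b$ for every $G$. Thus $\nabla_\xi h(G,\xi)-V_b(\xi)$ vanishes both for $G=I$ and for $\xi\in Z_b$. It is therefore $O(|G-I|\dist(\xi,Z_b))$, and (i) gives the first estimate. The second follows from $\dot\xi=O(\delta)$.

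For $b=1$ and $\xi$ near $0$, Lemma \ref{lem:symbol} gives
$$\partial_Gh=O(|\xi|),\qquad\partial_G\nabla_\xi h=O(1),\qquad\nabla_\xi^2h=O(|\xi|^{-1}).$$
Hence $\dot\xi=O(\delta|\xi|)$, and both estimates follow, since $|V_1|$ is close to one.

(iii) The differential is $S\mapsto\int_YS\nabla U\cdot\nabla\bar U$, where $U$ is the normalized eigenfunction. At $\xi^*$ we can take $U=\prod_iU_i(y_i)$, with each $U_i$ real and either periodic or antiperiodic. Then $\int_0^{\ell_i}U_iU_i'=0$, so the off-diagonal terms vanish. The diagonal coefficients are $\mu_i=\int_Y|\partial_iU|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We begin with (b). Let $T_0$ be such that every segment of length $T_0$ meets $\omega$. By compactness, the maximum of $\chi$ on each such segment is at least some $2c_0>0$. Put $\omega'=\{\chi>c_0\}$. By uniform continuity of $\chi$, there is $\varepsilon_0\in(0,1)$ such that
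\begin{equation}\label{eq:robust}
\begin{gathered}
\text{a $C^1$ curve of length at least $T_0$ meets $\omega'$}\\
\text{if its unit tangent stays within $\varepsilon_0$ of a fixed unit vector.}
\end{gathered}
\end{equation}
Let $\psi$ be given by Lemma \ref{lem:field}, and let $\phi=\mathrm{id}+\delta\psi$. For small $\delta$, the map $\phi$ is a diffeomorphism, $\overline{\omega'}\subset\phi^{-1}(\omega)$, condition \eqref{eq:simple} holds, and
\begin{equation}\label{eq:G}
G=(D\phi^TD\phi)^{-1}=I-\delta(D\psi+D\psi^T)+O(\delta^2)\qquad\text{in }C^1 .
\end{equation}
Consider a numerical ray of branch $b$ that avoids $\omega'$ during $[0,T]$. We show that $T=O(\delta^{-1/2})$. Let $A$ be a large constant, independent of $\delta$, and put $T_1=2T_0/(A\sqrt\delta)$. We may assume that $T>T_1$.

\smallskip
\emph{The ray must be slow.} Suppose that $s=|V_b(\xi(t_0))|\geq A\sqrt\delta$ at some time $t_0\in[0,T-T_1]$. The interval $J=[t_0,t_0+2T_0/s]$ is contained in $[0,T]$. On $J$, Lemma \ref{lem:velocity}(ii) gives
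$$|V_b(\xi(t))-V_b(\xi(t_0))|\leq2CT_0\,\delta/s\leq2CT_0A^{-2}s .$$
Fix $A$ large, and then take $\delta$ small. The other estimate in Lemma \ref{lem:velocity}(ii) now yields $|\dot x(t)-V_b(\xi(t_0))|\leq\varepsilon_0s/2$ on $J$. So the arc $x(J)$ has length at least $T_0$, and its unit tangent stays within $\varepsilon_0$ of $V_b(\xi(t_0))/s$. This contradicts \eqref{eq:robust}.

Therefore $|V_b(\xi(t))|<A\sqrt\delta$ on $[0,T-T_1]$. By Lemma \ref{lem:velocity}(i) and continuity, there is a single point $\xi^*\in Z_b$ such that
\begin{equation}\label{eq:slow}
|\xi(t)-\xi^*|\leq CA\sqrt\delta\qquad(0\leq t\leq T-T_1).
\end{equation}

\emph{The ray cannot stay slow.} Put $H^*=\Lambda_b(I,\xi^*)^{1/2}>0$. On the same time interval, \eqref{eq:G}, \eqref{eq:slow} and Lemma \ref{lem:velocity}(iii) give
$$\dot\xi_1=-\partial_{x_1}H_b=\frac{\delta}{H^*}\sum_{i=1}^d\mu_i\,\partial_1\partial_i\psi_i(x(t))+O(\delta^{3/2}).$$
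Since $x(t)\notin\omega'$, inequality \eqref{eq:field} implies $\dot\xi_1\geq\delta H^*/2$ for small $\delta$. Comparing with \eqref{eq:slow}, we find
$$\tfrac12\,\delta H^*(T-T_1)\leq2CA\sqrt\delta .$$

There are finitely many pairs $(b,\xi^*)$. So there is $C'$ such that every numerical ray meets $\omega'$ within time $C'\delta^{-1/2}$. By passage to the limit, every geodesic of $\phi^*g$ meets $\overline{\omega'}$ within this time. Theorem \ref{th:rays} proves (b).

\smallskip
For (a), it remains to show that GCC is necessary. Galerkin solutions with projected initial data converge in energy to the exact solutions. So \eqref{eq:uobs}, for any $\phi$, implies \eqref{eq:obs}, and hence GCC.

\smallskip
For (c), choose $x_0$ at distance $r>0$ from $\omega$. The hypothesis on $\phi$ gives $\|G-I\|_{C^1}\leq C_0\delta$, and \eqref{eq:simple} holds for small $\delta$. Consider the ray of the first branch that starts from $(x_0,\xi^*)$ with $\xi^*\in Z_1$. Lemma \ref{lem:velocity} gives $|V_1(\xi(t))|\leq C\delta t$, and then
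$$|\phi(x(t))-x_0|\leq\delta+C\delta t^2 .$$
This is less than $r$ for $t\leq c\delta^{-1/2}$, if $c$ and $\delta$ are small. We conclude by Theorem \ref{th:rays}.
\end{proof}

\begin{remark}
Assertion (b) remains true for every smooth metric $g$ with $\|g-I\|_{C^1}\leq c\delta$, where $c>0$ is small. Such a metric adds a term $O(c\delta)$ to \eqref{eq:G} and to $\dot\xi_1$, and the proof is otherwise unchanged.
\end{remark}

\subsection{Control, Stabilization and Dirichlet Walls}

The semi-discrete version of \eqref{eq:control} is $m(\ddot y,w)+a(y,w)=m(\chi_\phi v,w)$ for all $w\in\Sp_n$. Its HUM control is the $v$ of least $L^2$ norm for which the energy vanishes at time $T$. The usual duality arguments \cite{Zuazua} give the following.

\begin{corollary}\label{cor:control}
Let $\phi$ and $T=C\delta^{-1/2}$ be as in Theorem \ref{th:main}(b).
\begin{enumerate}
\item[1.] If $(y_n^0,y_n^1)\in\Sp_n\times\Sp_n$ converges in $H^1\times L^2$, then the discrete HUM controls exist for large $n$. They converge strongly in $L^2((0,T)\times\T^d)$ to the HUM control of the limit data.
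\item[2.] For large $n$, the solutions of $m(\ddot u,w)+a(u,w)+m(\chi_\phi^2\dot u,w)=0$, $w\in\Sp_n$, satisfy $E(u)(t)\leq C_1e^{-c_1t}E(u)(0)$, with $C_1,c_1>0$ independent of $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\langle\cdot,\cdot\rangle_E$ be the energy product of initial data. A function $v$ is a discrete control if and only if
\begin{equation}\label{eq:duality}
\int_0^Tm(v,\chi_\phi\dot u)\,dt=-\langle y_n,u\rangle_E
\end{equation}
for all solutions $u$ of \eqref{eq:discrete}. By \eqref{eq:uobs}, the control of least norm exists and has the form $v_n=\chi_\phi\dot u_n$, where $u_n$ solves \eqref{eq:discrete} and $E(u_n)$ is bounded.

Normalize $u_n(0)$ to have mean zero, and let $u_\infty$ be a weak limit point. Passing to the limit in \eqref{eq:duality} shows that $\chi_\phi\dot u_\infty$ controls the limit data $y$. A control of this form is the HUM control. Moreover,
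$$\|v_n\|_{L^2}^2=-\langle y_n,u_n\rangle_E\longrightarrow-\langle y,u_\infty\rangle_E=\|\chi_\phi\dot u_\infty\|_{L^2}^2,$$
so the convergence is strong.

Assertion 2 follows from Haraux's theorem \cite{Haraux}: for a bounded damping, observability of the undamped system implies exponential decay. The constants depend only on $T$, on the observability constant and on $\|\chi\|_\infty$.
\end{proof}

The proof of Theorem \ref{th:main} pushes the slow waves in the direction $\mathbf e_1$ only. It is therefore compatible with walls parallel to that direction. Let
$$\Omega=\T^{d'}\times\prod_{j>d'}(0,\mathsf L_j/2),\qquad1\leq d'<d,$$
and take $r_j$ even for $j>d'$. Let $\Sp_n^0$ be the space of tensor-product splines on $\Omega$ whose normal derivatives of even order at most $k$ vanish on the walls. For $k\leq1$, and so for all Lagrange elements and for quadratic $B$-splines, this is the standard space with Dirichlet conditions. For regular $B$-splines of degree $p\geq3$, it is the reduced outlier-free space of \cite{Hiemstra}; see also \cite{MSS}.

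\begin{corollary}[Channels]\label{cor:walls}
Let $p$, $k$ and $\ell_i$ be as in Theorem \ref{th:main}. Let $\chi\geq0$ be continuous on $\overline\Omega$. Assume that all billiard trajectories, including those that run along the walls, meet $\{\chi>0\}$ within a fixed time. Then there is a smooth field $\psi$ such that, for small $\delta>0$, the map $\phi=\mathrm{id}+\delta\psi$ is a diffeomorphism of $\overline\Omega$, and the Galerkin discretization of the Dirichlet problem in $\{w\circ\phi^{-1}:w\in\Sp_n^0\}$ is uniformly observable in time $C\delta^{-1/2}$.
\end{corollary}

\begin{proof}
Let $\mathcal G$ be the group generated by the reflections $x_j\mapsto-x_j$, $j>d'$. Extend $\chi$ to a $\mathcal G$-invariant function on $\T^d$. Billiard trajectories unfold to straight lines, so GCC holds on $\T^d$. The set $\omega'$ is $\mathcal G$-invariant.

For $R\in\mathcal G$, the field $\psi^R(x)=R\psi(Rx)$ satisfies $\partial_1\partial_i\psi_i^R=(\partial_1\partial_i\psi_i)\circ R$, because $R$ does not act on $x_1$. The average of the fields $\psi^R$ therefore still satisfies \eqref{eq:field}. With this average in place of $\psi$, the map $\phi$ commutes with $\mathcal G$ and preserves $\Omega$.

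The functions of $\Sp_n$ that are odd in each $x_j$, $j>d'$, then form a subspace invariant under $L_n$. Their restrictions to $\Omega$ are exactly the elements of $\Sp_n^0$. It remains to apply \eqref{eq:uobs} to odd solutions.
\end{proof}

\section{Separable Reparametrizations and an Example}\label{sec:example}

The direct extension of the one-dimensional meshes would reparametrize each variable separately. This requires much more than GCC.

\begin{proposition}\label{prop:separable}
Let $g$ be Euclidean, let $\phi(x)=(\phi_1(x_1),\dots,\phi_d(x_d))$, and assume \eqref{eq:simple}. If the discretization is uniformly observable, then for each $i$ the region $\omega$ contains a whole hyperplane $\{x_i=\mathrm{const}\}$.
\end{proposition}

\begin{proof}
By periodicity there is $s$ with $\phi_i''(s)=0$. At $\xi^*=(\pi/\ell_i)\mathbf e_i$ we have $\nabla_\xi H_1=0$ and
$$H_1(x,\xi^*)^2=\ell_i^{-2}\lambda_1(\pi)\,\phi_i'(x_i)^{-2}.$$
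So every point with $x_i=s$ is a stationary numerical ray. By Theorem \ref{th:rays}, all these points belong to $\phi^{-1}(\omega)$.
\end{proof}

\noindent\textbf{\emph{Example: a hexagonal ring.}} On $\R^2/\Z^2$, let $\mathcal N$ be the union of the three segments that start at the origin and have the vectors
$$w_1=(\tfrac13,\tfrac13),\qquad w_2=(-\tfrac23,\tfrac13),\qquad w_3=(\tfrac13,-\tfrac23).$$
They end at the same point $P$ of the torus, and $w_1+w_2+w_3=0$. Let
$$\omega=\{x:\varepsilon<\dist(x,\mathcal N)<2\varepsilon\},$$
a ring of area $O(\varepsilon)$.

The lift of $\mathcal N$ to the plane is a honeycomb with bounded cells, and it contains no segment of length one. For small $\varepsilon$, every sufficiently long segment therefore meets $\mathcal N$ and also leaves its $2\varepsilon$-neighborhood. So $\omega$ satisfies GCC, and Theorem \ref{th:main} provides uniformly observable meshes in every degree.

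Every horizontal or vertical circle meets $\mathcal N$. By Proposition \ref{prop:separable}, no separable reparametrization works for regular $B$-splines. Nor is there a multiplier, that is, a $C^1$ vector field $X$ with $DX+DX^T>0$ outside $\omega$. Indeed, for every $X$,
$$\sum_{j=1}^3\int_0^1w_j\cdot DX(sw_j)w_j\,ds=\sum_{j=1}^3w_j\cdot\big(X(P)-X(0)\big)=0 .$$
The gap between multiplier conditions and GCC for the continuous equation is discussed by Miller \cite{Miller}.

\section{Conclusions and further comments}\label{sec:conclusion}

On a rectangular flat torus, every region that observes the continuous waves also observes the standard Galerkin waves, uniformly, after an arbitrarily small deformation of the mesh. This holds for regular $B$-splines, and for Lagrange elements under \eqref{eq:aspect}. The scheme keeps its variational form, its sparsity pattern and its conservation of energy. The price is a longer observation time, of exact order $\delta^{-1/2}$ for a small distortion $\delta$ and a region that is not dense.

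Three questions remain open. The first is the existence of a suitable mesh for a curved metric. Theorem \ref{th:rays} still applies, but small deformations cannot always suffice. For regular $B$-splines, every critical point of $G_{11}$ is a stationary numerical ray, and a nondegenerate one outside $\overline\omega$ survives any small deformation. The second concerns boxes with no periodic direction, where reflections reverse the wave number $\xi_1$ that our construction makes monotone. The third is whether \eqref{eq:aspect} can be dropped for Lagrange elements, whose branches may then cross.

\end{document}
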